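# One-Pass Summaries for Evaluating Sample-Grown Decision Trees of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known summaries of an arbitrarily ordered stream can score a single split of a numerical feature. We show that a small summary can score an entire decision tree, even one far too large to store. We consider top-down learners that choose each axis-parallel split from a random sample of the examples at that node, with no limit on depth or size. For a stream of known length $n$, a fixed number $d$ of $O(\log n)$-bit features, polylogarithmic samples and constant error, one pass with $2^{O(\sqrt{\log n})}$ memory returns the root-to-leaf path of a nearly uniform example. This gives additive estimates of the feature importances, residual entropy and error on a random held-out set of a tree in which every split has nearly maximum information gain. For every fixed $d\ge2$, returning such paths requires $2^{\Omega(\sqrt{\log n})}$ memory, as we show with a specially designed learner. For $d=1$, the case of recursive discretization, $2^{O((\log\log n)^2)}$ memory suffices.

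## 1 Introduction

Learning from numerical features usually involves revisiting the data. A decision tree learner finds a threshold, divides the examples, and starts again on each part. Recursive entropy-based discretization [1] does the same with one feature. A data stream allows no such return. When its distribution changes, even the first split is unknown until the stream ends, and by then the examples needed for the later splits have gone.

Pawling, Chawla and Chaudhary [2] asked how closely a small summary can reproduce offline learning in this setting. Using the exponentially spaced quantiles of Gupta and Zane [3], they bounded the error in the entropy of any one split. A feature's value to a learner, however, often appears only many splits below the root, in regions holding a tiny part of the data.

Two obstacles suggest that these regions are out of reach. First, a tree grown to purity memorizes its labels, so storing it can take $\Omega(n)$ bits. Second, a small uniform sample does not reveal how well it performs. Suppose the examples come in groups of twenty with a common feature vector. The held-out error is near $0$ if each group has one random binary label, and near $1/2$ if each example has its own. A sample of size $o(\sqrt n)$ almost never contains two members of a group, so it cannot tell these cases apart.

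In this paper we show that the tree can be evaluated without being stored. We allow any top-down learner that decides at each node from $w$ random examples *of that node*. Greedy induction is such a learner if each split may fall slightly short of the best gain. In one pass we recover the complete path that a random example follows in the tree that this learner would grow offline. Quantities such as feature importance and held-out error are averages over these paths.

For $d$ features of $O(\log n)$ bits and constant error, the *nested grid summary* does this with
$$w\cdot 2^{O(\sqrt{d\log(2d)\log n})}$$
memory. This is $n^{o(1)}$ when $w=n^{o(1)}$ and $d=o(\log n/\log\log n)$. The learner may be named after the pass. For one feature, the *anchored checkpoint summary* needs only $(w\log n)^{O(\log\log n)}$ memory. We describe both methods in Section 3 and analyze them in Section 4.

In Section 5 we prove that, for $2\le d\le\frac12\lg n$ and $w\ge2^d\lg n$, some learner forces $2^{\Omega(\sqrt{d\log n})}$ bits. Thus, for fixed $d\ge2$ and polylogarithmic samples, the worst-case memory needed for random paths is $2^{\Theta(\sqrt{\log n})}$. The lower bound uses a learner built for the proof, and it concerns paths rather than estimates of averages.

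### Related Work

Domingos and Hulten [4] grow trees in one pass from i.i.d. examples. BOAT [5] reproduces the offline tree using several scans. Both keep the tree. For arbitrary order, Pham, Ta and Vu [6] and Ta and Vu [7] study a single split. The latter prove that $\tilde\Theta(1/\gamma)$ memory is necessary and sufficient for additive error $\gamma$ in two-class Gini impurity, so some tolerance in the splits is unavoidable. Choosing splits from per-node samples goes back to Musick, Catlett and Russell [8]. Bressan, Damay and Sozio [9] maintain nodewise near-optimal splits while storing the data.

Kong and Valiant [10] estimate how well a model would perform using too few examples to learn it. The closest work to ours is that of Blanc, Gupta, Lange and Tan [11], who evaluate a greedy tree by growing single paths from minibatches. We use that idea too. Their algorithm saves labels but retains access to the unlabeled dataset. We know of no earlier one-pass guarantee, in arbitrary order, for evaluating such trees when they exceed the memory.

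Our first summary combines bottom-$w$ sampling [12], hashing of grid cells [13], and subsampling at geometric rates [14]. Nested samplers with a constant number of levels appear in [15]. The difficulty here is that the number of levels is unbounded and the regions are determined by the whole stream. The checkpoints in our second summary resemble those of sliding-window sampling [16]. Each stage of our lower bound borrows the idea of a hidden matching [17].

## 2 Motivating Applications

The stream has $n$ examples, each with $d$ features in $\{0,\dots,\Delta-1\}$ and one of $c$ class labels. Its contents and order are arbitrary, but fixed before any coins are tossed. We assume that $n$ is known, that $n,\Delta\ge4$ and that $0<\varepsilon\le1/2$. Write $L=\lg(n\Delta)$.

A *box* is a product of $d$ integer intervals, and $|B|$ is the number of examples in box $B$. A *split* $X_j\le t$ cuts $B$ into two smaller boxes $B'$ and $B''$. With $I(B)$ denoting the entropy of the labels in $B$, the split has information gain
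$$I(B)-\frac{|B'|}{|B|}I(B')-\frac{|B''|}{|B|}I(B'').$$

Each example receives an independent uniform *priority* in $(0,1)$. The *sample* of a box consists of its $w$ examples of lowest priority, or all its examples if there are fewer. Keeping $O(\log n)$ bits of each priority preserves their order with high probability, so we ignore precision. A word of memory holds one example with its priority and arrival time.

A *rule* is any procedure that looks at the boxes and samples of a node and its ancestors, and either splits the node or declares it a leaf. Starting from the whole domain, a rule and the priorities determine a tree. The *record* of an example consists of the example and the boxes and samples along its root-to-leaf path. We count the memory of the summary, but not the working space of the rule after the pass.

**Definition 1.** *A path summary with error $\varepsilon$ for a rule is a one-pass algorithm that outputs an example and a path. Jointly with the priorities, its output must be within total variation distance $\varepsilon$ of an independent uniform example and its true path.*

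Our main application is the *greedy rule*. Among the splits that leave part of the sample on each side, it takes one with maximum gain on the sample. It stops if the sample is pure or no such split exists. Any further stopping test based on what a rule sees may be added. A leaf predicts the majority label of its sample. Bottom-up pruning is not covered.

We want three kinds of score for the resulting tree.

1. The *importance* of a feature is $\sum_B \frac{|B|}{n}\,\mathrm{gain}(B)$, over the nodes that split on it. The gains are measured on all the data.
2. The *residual entropy* is $\sum_B\frac{|B|}{n}I(B)$, over the leaves. For $d=1$ it measures the quality of a recursive discretization with any number of bins.
3. For the *held-out error*, each example is set aside independently with probability $1/2$. The tree is grown on the rest and tested on those set aside.

## 3 Summarization Methods

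A random example is easy to keep. The difficulty is to keep the samples of all the nodes above it, since these nodes are unknown during the pass and their samples may arrive before the example does.

### 3.1 Nested Grid Summary

This summary guesses the rough dimensions and populations of a few boxes on the path. Put
$$\Gamma=\sqrt{dL\lg(2d)},\qquad \rho=2^{\lceil\Gamma/d\rceil},\qquad R=\rho^d,\qquad g=\lfloor\log_R n\rfloor,$$
and let $\bar n$ be the power of two in $[n,2n)$.

The *shape* of a box is the vector $\sigma$ in which $\sigma_j$ is the least integer such that side $j$ contains at most $\rho^{\sigma_j}$ values. The $\sigma$-grid divides space into aligned cells with sides $\rho^{\sigma_j}$. For a cell $C$, let $C^+$ be the union of the $3^d$ cells equal or adjacent to it. A box of shape $\sigma$ that meets $C$ lies inside $C^+$.

The *level* of a box is the largest $e\in\{0,\dots,g\}$ such that the box holds at least $w$ examples of priority at most $R^{-e}$. It is $0$ if there is no such $e$. The sample of a level-$e$ box therefore has priorities at most $R^{-e}$.

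Levels and shapes never increase down a path. A *profile* is a nonempty list $(e_1,\sigma^1),\dots,(e_m,\sigma^m)$ with strictly decreasing levels and coordinatewise nonincreasing shapes. The profile of an example lists the levels on its path, each with the shape of the first node having that level.

A *trial* for a profile has $m$ stages. In stage $i$, every cell of the $\sigma^i$-grid has a coin. The probability of heads is $R^{e_1}/\bar n$ in stage 1 and $R^{e_i-e_{i-1}}$ afterwards. Coins within a stage are pairwise independent, so a constant number of words describes them. Different stages are independent.

A cell is *open* if its own coin and those of the cells containing it in all earlier stages are heads. Thus a stage-$i$ cell is open with probability $R^{e_i}/\bar n$. The trial processes an arriving example in two steps.

1. It stores the example if, for some $i$, its priority is at most $R^{-e_i}$ and it lies in $C^+$ for an open stage-$i$ cell $C$.
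2. If the example lies in an open stage-$m$ cell, the trial stores it as a *candidate* with probability $R^{-e_m}$, using a fresh coin.

A *round* consists of one independent trial for every profile. The summary consists of $N$ independent rounds, all using the same priorities. Nothing in it depends on the rule.

### 3.2 Anchored Checkpoint Summary

For $d=1$ we can avoid enumerating profiles. Round $\Delta$ up to a power of two, and add to all values one uniform shift from $\{0,\dots,\Delta-1\}$. Let $H=\lg(2\Delta)$. For $0\le i\le H$, the *cells of depth $i$* are the dyadic intervals of length $2\Delta/2^i$. Depth $H+1$ repeats depth $H$. Write $C_i(x)$ for the depth-$i$ cell containing $x$.

We seek a random $x$ together with the $v$ examples of lowest priority in every $C_i(x)$. Like the quantiles of [2], this view of the data becomes coarser geometrically with distance. Here it is centered at a random example instead of the ends of the range.

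Give each example $z$ an independent *lifetime* $\lambda_i(z)\in\{1,\dots,n\}$ for each depth $i\ge1$, with
$$\Pr[\lambda\ge\ell]=\min\{1,\kappa/\ell\}\qquad(1\le\ell\le n).$$
Here $\kappa\ge1$ is a parameter. The mean lifetime $\Lambda$ lies between $1$ and $\kappa(1+\ln n)$. The *age* of $z$ at depth $i$ is the number of arrivals in $C_i(z)$ from $z$ onward, including $z$. It is *alive* at that depth while its age is at most $\lambda_i(z)$. Living examples serve as checkpoints.

Fix nested cells $C_a\supseteq\dots\supseteq C_b$ of consecutive depths, and a starting time $h_a$. At time $t$, define the *horizon* $h_i$, for $a<i\le b$, as the arrival time of the first example of $C_i$ that came at or after $h_{i-1}$ and is alive at depth $i$. If there is none, put $h_i=t+1$. By induction on $i$, horizons never decrease with time.

The *state* consists of the horizons and one list for each $i\in[a,b]$. List $i$ holds the examples of $C_i$ from time $h_i$ onward that are alive at depth $i+1$, with their ages and lifetimes at that depth. The state can be updated from itself and the next example: we update the lists, recompute the horizons from the top, and delete entries that precede them.

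The sampler $\mathsf S(a,b,M)$ reads the examples of one depth-$a$ cell from a starting time onward. It reports at most one of its first $M$ examples, at the moment of arrival, together with a state for the cells containing that example. Let $\Sigma(x)$ be the random state defined above for $C_a(x),\dots,C_b(x)$ when $x$ arrives. For each of these first $M$ examples, the sampler will satisfy
$$\Pr[\text{it reports }x\text{ with state }s]=\frac1{8M}\Pr[\Sigma(x)=s].\tag{1}$$
For each depth $i$ it also supplies the $v$ lowest-priority examples of $C_i(x)$ that arrived from some time onward, that time being no later than $h_i$.

If $a=b$, the sampler maintains its one list and its $v$ examples from the start. It chooses a uniform position in $\{1,\dots,8M\}$ and reports there if the position is at most $M$.

Otherwise, divide the depths into nearly equal parts $[a,m-1]$ and $[m,b]$. An *attempt* proceeds as follows.

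1. Run $\mathsf S(a,m-1,M)$ until it reports an example $z$.
2. Replace $\lambda_m(z)$ by a value $\ell$ drawn with probability $\ell\Pr[\lambda=\ell]/\Lambda$. From now on, keep the reported state and samples up to date.
3. Run $\mathsf S(m,b,\ell)$ on $C_m(z)$, beginning with $z$, until it reports an example $x$.
4. Succeed if $x$ is among the first $M$ examples of the depth-$a$ cell and $z$ is the earliest member of $C_m(z)$ in list $m-1$. In that case $h_m$ is the arrival time of $z$, and we join the two states.

The sampler runs $J=\lceil16\Lambda\rceil$ independent attempts in parallel and takes the earliest success, breaking ties by index. If this occurs at position $j$, it is reported with probability $1/(8M\pi_j)$, where
$$\pi_j=\Big(1-\frac{p(j-1)}M\Big)^J-\Big(1-\frac{pj}M\Big)^J,\qquad p=\frac1{64\Lambda}.$$
Priorities play no part in any of these decisions.

## 4 Analytical Evaluation of the Summaries

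Put $W=2w+\lceil32dL\rceil$. If $Y$ is binomial or hypergeometric with mean at least $W$, the Chernoff bound, which also holds without replacement [18], gives
$$\Pr[Y<w]\le e^{-W/8}\le(n\Delta)^{-4d}.\tag{2}$$
There are at most $\Delta^{2d}$ boxes. In Theorems 1 and 2 we may assume $\varepsilon\ge1/n$, since otherwise the stated memory holds the whole stream.

### 4.1 Any Number of Features

**Theorem 1.** *There is a one-pass summary of expected size*
$$w\,\varepsilon^{-2}\,2^{O(\sqrt{d\lg(2d)\lg(n\Delta)})}$$
*words with the following properties for every rule with sample size $w$.*

*(a) For any function $f$ from records to $[0,1]$, it estimates the average of $f$ over all $n$ examples to within $\varepsilon$, with probability at least $0.9$.*

*(b) It is a path summary with error $\varepsilon$, and it returns the whole record.*

*The rule and $f$ may be given after the pass, provided they are chosen independently of the summary's coins.*

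*Proof.* If $d\lg(2d)>L$, then $2^\Gamma\ge n$ and we store the stream. So assume $d\lg(2d)\le L$, which gives $d\le\Gamma\le L$ and $R\le2^{2\Gamma}$.

*Counting profiles.* Let $G=\lceil L/\Gamma\rceil+1$. Then $g+1\le G=O(L/\Gamma)$, and every coordinate of a shape is at most $dG$. There are at most $2^G$ choices for the levels of a profile. Given these, each coordinate of the shapes is a nonincreasing sequence, for which there are at most $\binom{(d+1)G}{G}\le(3(d+1))^G$ choices. The number of profiles is therefore
$$2^{O(dG\lg(2d))}=2^{O(\Gamma)}.$$

*Recovering a record.* Let $x$ be a candidate in a trial, and let $C_i$ be its stage-$i$ cell. All these cells are open. Hence the trial holds every example of $C_i^+$ with priority at most $R^{-e_i}$. For any box inside $C_i^+$, this is enough to decide whether its level equals $e_i$ and, if so, to find its sample.

We walk down the tree toward $x$. First we check that the root has shape $\sigma^1$, which places it inside $C_1^+$, and then that it has level $e_1$. At a node of level $e_i$ we know the sample, so we apply the rule and move to the child containing $x$. This child is still inside $C_i^+$. If its level is no longer $e_i$, we check that it has shape $\sigma^{i+1}$, and then that it has level $e_{i+1}$.

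All checks pass, and the walk ends at a leaf in stage $m$, exactly when the trial's profile is that of $x$. We then say that $x$ is *recovered*, and we have its record. Thus, whatever the priorities, each example is recovered in a round with probability exactly $1/\bar n$.

*Bounding correlations.* Apply (2) to every box and every $e\le g$. With probability at least $1-n^{-2}$, each box holding at least $WR^e$ examples has at least $w$ of priority at most $R^{-e}$. Fix priorities with this property. A box of level $e$ then holds at most $WR^{e+1}$ examples. For $e=g$ this follows from $n<R^{g+1}$.

Fix a profile and a stage-$i$ cell $C$. For each example of $C$ with this profile, take the first node of level $e_i$ on its path. No such node is a proper ancestor of another, so distinct ones are disjoint. Each has shape $\sigma^i$ and meets $C$. It therefore lies in $C^+$ and has volume greater than $\mathrm{vol}(C)/\rho^d$. There are at most $3^dR$ such nodes, so

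$$C\text{ contains at most }3^dWR^{e_i+2}\text{ examples with this profile.}\tag{3}$$

Two examples are recovered independently if their profiles differ or their stage-1 cells differ. Otherwise they share their cells in exactly the first $i$ stages, for some $i\ge1$. By pairwise independence, both are recovered with probability
$$\frac{R^{e_i}}{\bar n}\,R^{-2e_i}=\frac{R^{-e_i}}{\bar n}.$$

Let $Z$ be $\bar n/n$ times the sum of $f$ over the records recovered in one round. Its expectation is the desired average. By (3),
$$\operatorname{Var}Z\le\Big(\frac{\bar n}n\Big)^2\frac n{\bar n}\big(1+G\,3^dWR^2\big)\le V:=2\big(1+G\,3^dWR^2\big).$$
Take $N=\lceil100V/\varepsilon^2\rceil$. Averaging over the rounds and applying Chebyshev's inequality proves (a).

For (b), let $Y_x$ count the rounds that recover $x$. Put $Y=\sum_xY_x$ and $\mu=\mathbb EY$. We output $x$ with probability $Y_x/Y$, and fail if $Y=0$. Since $\mathbb E[Y_x/\mu]=1/n$, the $\ell_1$ distance from the uniform distribution is at most
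$$\Pr[Y=0]+\mathbb E\Big[\mathbf 1_{Y>0}\sum_xY_x\Big|\frac1Y-\frac1\mu\Big|\Big]
=\mathbb E\Big|1-\frac Y\mu\Big|\le\sqrt{V/N}\le\frac\varepsilon{10}.$$
The excluded priorities add at most $n^{-2}$, which proves (b).

*Memory.* A stage stores a given example with probability at most $R^{-e_i}\cdot3^dR^{e_i}/\bar n=3^d/\bar n$. Including its coins and candidates, a trial thus takes $O(G3^d)$ words in expectation. There are $N2^{O(\Gamma)}$ trials, and $V=w2^{O(\Gamma)}$. ∎

The summary only grows during the pass. By Markov's inequality, a hard memory limit of $1/\varepsilon$ times the expectation adds at most $\varepsilon$ to the failure probability.

### 4.2 Performance of the Greedy Rule

**Corollary 1.** *Let $0<\gamma\le1$ and let $n$ be sufficiently large. For a sample size $w=\mathrm{poly}(c,d,L,1/\gamma)$, with probability at least $1-n^{-2}$, every split made by the greedy rule has gain within $\gamma$ of the best split on all the examples at its node. One pass with expected memory*
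$$\mathrm{poly}(c,1/\gamma,1/\varepsilon)\cdot2^{O(\sqrt{d\lg(2d)\lg(n\Delta)})}$$
*estimates the feature importances, the residual entropy and the held-out error. Each estimate is within $\varepsilon$ with probability at least $0.8$.*

*Proof.* The gain of a split is a signed sum of three entropies, formed from the $2c$ frequencies of the pairs (side, class). The function $q\lg q$ changes by at most $2\sqrt\delta$ when $q\in[0,1]$ changes by $\delta$. So, if the frequencies are accurate to $\delta$, all these entropies are accurate to $O(c\sqrt\delta)$.

Apply Hoeffding's inequality and a union bound over boxes, splits and classes. For any $\alpha\in(0,1)$, samples of size $\mathrm{poly}(c,d,L,1/\alpha)$ give every gain and label entropy to within $\alpha$, with probability at least $1-n^{-2}$. Taking $\alpha=\gamma/2$ proves the first claim.

Next we bound the depth. By (2), with probability at least $1-n^{-2}$, the following holds for all boxes $B'\subseteq B$ with $|B'|\ge|B|/2$: the sample of $B'$ lies among the $2W$ lowest-priority examples of $B$. Until the population of a path below $B$ has halved, each greedy split removes one of these $2W$ examples from it. The depth is therefore at most $D=2W(1+\lg n)$.

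We now use Theorem 1 with a larger sample size $w'$, of which the greedy rule reads only the first $w$ examples. Choose $w'\ge2W$ to give accuracy $\alpha=\varepsilon/(2D)$.

The importance of a feature is the average, over examples, of the total gain of the splits on that feature along the example's path. Each record determines this total to within $\varepsilon/2$, and the total is at most $D$. Theorem 1(a), after rescaling by $D$, estimates the average. The residual entropy is handled in the same way, using the sample at the leaf.

For the held-out error, attach the held-out flags to the examples. By (2), with probability at least $1-n^{-2}$, the enlarged sample of every box contains either $w$ training examples or everything in the box. A rule can then reproduce the tree grown on the training examples. Let $f$ indicate that an example is held out and misclassified, and estimate its average to within $\varepsilon/3$. Divide by the held-out fraction, which can be counted exactly and is at least $1/3$ with high probability. ∎

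### 4.3 One Feature

**Theorem 2.** *For $d=1$ there is a one-pass summary of*
$$(w\lg(n\Delta)/\varepsilon)^{O(\lg\lg\Delta)}$$
*words that is a path summary with error $\varepsilon$ for every rule with sample size $w$. It returns the whole record.*

*Proof.* We establish (1), bound the data lost before the horizons, and then pass from dyadic cells to the nodes of the tree.

*The sampler is exact.* Equation (1) is immediate when $a=b$. For the inductive step, fix $x$ among the first $M$ examples. Its state has an upper part $\Sigma'$, for depths $a,\dots,m-1$, and a lower part. The upper part depends only on lifetimes at depths $a+1,\dots,m$. Together with $C_m(x)$, it determines the example $z$ that arrived at time $h_m$, and its lifetime $\ell$. Such a $z$ exists because $x$ has just arrived.

The lower part is the state $\Sigma''_z$ for depths $m,\dots,b$ started at $z$. For fixed $z$, it depends only on deeper lifetimes. Hence
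$$\Pr[\Sigma(x)=(s',s'')]=\Pr[\Sigma'=s']\,\Pr[\Sigma''_z=s''].$$

An attempt can succeed with $(x,s',s'')$ only through the $z$ determined by $s'$. By induction, step 1 reports $z$ with probability $1/(8M)$ and with a correctly distributed state. At that moment $\lambda_m(z)$ is independent of the rest of the state. Step 2 therefore multiplies by $\ell/\Lambda$ the probability of every continuation in which $\lambda_m(z)=\ell$.

Since $z$ is alive when $x$ arrives, $x$ is among the first $\ell$ examples read in step 3. The attempt thus succeeds with $(x,s',s'')$ with probability
$$\frac1{8M}\cdot\frac\ell\Lambda\Pr[\Sigma'=s']\cdot\frac1{8\ell}\Pr[\Sigma''_z=s'']
=\frac pM\Pr[\Sigma(x)=(s',s'')].$$

Consequently, the earliest success among the $J$ attempts is at position $j$ with probability $\pi_j$. Selecting by position does not bias the state. As $1/4\le Jp\le1/2$,
$$\pi_j\ge\frac{Jp}M(1-p)^{J-1}\ge\frac1{8M}.$$
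So the final coin is well defined, and (1) follows. The guarantee on the accompanying samples is preserved because horizons never decrease.

*Little is lost.* Run $\mathsf S(0,H,n)$ and keep updating its report until the stream ends. Given a report, $x$ is uniform and its final state has the distribution defined in Section 3.2. We may therefore analyze one independent assignment of lifetimes, under which each cell $C$ has a final horizon $h(C)$.

Call $z$ *dropped at depth $i$* if its arrival time lies in $[h(C_{i-1}(z)),h(C_i(z)))$. Condition on the lifetimes at smaller depths. The examples of a depth-$i$ cell $C$ are alive independently, each with probability at least $\min\{1,\kappa/|C|\}$. Those dropped form a run of dead examples starting at the parent's horizon, so their expected number is at most $|C|/\kappa$. In total, at most $Hn/\kappa$ examples are dropped in expectation.

Every example of $C_i(x)$ that precedes $h(C_i(x))$ has been dropped. Since $x$ selects cells in proportion to their populations, the expected omitted fraction of $C_i(x)$ is at most $H/\kappa$. The priorities are independent of all this. Hence the reported samples are the true $v$ lowest-priority examples of all the cells $C_i(x)$, except with probability
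$$vH(H+1)/\kappa.\tag{4}$$

*From cells to nodes.* Put
$$\theta=20H/\varepsilon,\qquad \tau=20\theta(H+1)/\varepsilon,\qquad v=\lceil\tau W\rceil,\qquad \kappa=10vH(H+1)/\varepsilon.$$
For an interval $B$, let $i(B)$ be the greatest depth whose cells are at least $\theta$ times as long as $B$, or $0$ if there is none. Cells of depth $i(B)$ are less than $2\theta$ times as long as $B$.

At each depth $i\ge1$, the shift makes the position of $x$ within its cell uniform. Thus, except with probability $2H/\theta=\varepsilon/10$, every interval $B$ containing $x$ lies inside $C_{i(B)}(x)$.

Call a node $B$ *thin* if it lies in a cell $C$ of depth $i(B)$ and $|B|<|C|/\tau$. The topmost thin nodes are disjoint, so at most $2\theta$ of them correspond to any one cell. Together they hold at most $2\theta(H+1)n/\tau=\varepsilon n/10$ examples. The path of $x$ therefore avoids thin nodes except with probability $\varepsilon/10$.

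If $B\subseteq C$ is not thin, then the $v$ lowest-priority examples of $C$ include the sample of $B$. By (2), this holds for all such intervals except with probability $n^{-2}$. We can thus walk down the tree, reading the sample of each node $B$ from that of $C_{i(B)}(x)$.

*Memory and total error.* Run $O(\log(1/\varepsilon))$ independent samplers and use the one of smallest index that reports. We can make the probability of no report at most $\varepsilon/10$.

The recursion has depth $\lceil\lg(H+1)\rceil$, so each sampler starts $J^{O(\log H)}$ attempts and subsamplers. Each holds at most $H+1$ lists and $H+1$ samples. Apart from a redrawn lifetime, the size of a list is dominated by a sum of independent indicators with mean at most $2\Lambda$. By the Chernoff bound, we can cap all lists at $\mathrm{poly}(\Lambda,L,1/\varepsilon)$ entries and abort with probability at most $\varepsilon/10$.

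All parameters are polynomial in $w$, $L$ and $1/\varepsilon$, which gives the stated memory. Including (4), the total error is at most $5\varepsilon/10+n^{-2}\le\varepsilon$. ∎

Averages can be estimated by running $O(\varepsilon^{-2})$ copies with shared priorities, each with error a small multiple of $\varepsilon^2$. So for one feature, Corollary 1 holds with $(cL/(\gamma\varepsilon))^{O(\lg\lg\Delta)}$ memory.

## 5 Memory Usage: A Lower Bound

With two features, a path can reach the same box by first isolating a row or by first isolating a column. We construct a stream in which these routes need different information. Repeating the choice produces many routes, and one stored path can serve only one of them.

**Theorem 3.** *Let $n$ be sufficiently large, $\Delta=n$, $2\le d\le\frac12\lg n$ and $w\ge2^d\lg n$. There is a rule with sample size $w$ for which every path summary with error $1/10$ uses $2^{\Omega(\sqrt{d\log n})}$ bits, even if the rule is known before the pass.*

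*Proof.* Put
$$k=\lfloor d/2\rfloor,\qquad g=\big\lfloor\sqrt{\lg n/(3k)}\big\rfloor\ge1,\qquad \rho=2^g,\qquad R=\rho^k,\qquad \beta=g+100.$$
We use $k$ pairs of features $(X_j^0,X_j^1)$, and set any remaining feature to zero. Each value consists of $g$ digits from $\{0,\dots,\rho\}$ followed by a *tail* of $\beta$ bits. There are at most $2^{2g^2+\beta}\le n$ such values. We identify the nonzero digits with $\mathbb Z_\rho$.

Choose $\mathcal A\subseteq\{0,1\}^k$ with pairwise Hamming distances at least $k/4$ and size $K\ge2^{k/6}$. A greedy choice suffices, since a Hamming ball of radius $k/4$ has at most $2^{0.82k}$ points.

*Blocks and slabs.* Draw independent uniform shifts $s_1,\dots,s_g\in\mathbb Z_\rho^k$. The *block* of rank $0$ contains all vectors of the form just described. A block of rank $i-1$ has $R$ children of rank $i$, one for each $u\in\mathbb Z_\rho^k$. In the child indexed by $u$, the $i$th digits of $X_j^0$ and $X_j^1$ are $u_j$ and $u_j+s_{i,j}$.

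For a block $Q$ of rank $i-1$, a word $A\in\mathcal A$ and $u\in\mathbb Z_\rho^k$, the *slab* $(Q,A,u)$ is the part of $Q$ in which $X_j^{A_j}$ has $i$th digit $u_j$ for every $j$. It has rank $i$ and *direction* $A$. Each slab contains exactly one child of $Q$, and each child lies in exactly one such slab of each direction. The slabs of rank $i$ do not depend on $s_i$.

Give each slab an independent uniform $\beta$-bit *secret*. Its *marker* is the point of the slab in which all unspecified digits are zero and all tails equal the secret.

*The stream.* In phase $i=1,\dots,g$, we present $R^{g-i}$ copies of the marker of each rank-$i$ slab. Each phase has $KR^g$ examples.

We then draw a uniform *route* $\mathbf A=(A^1,\dots,A^g)\in\mathcal A^g$. In a final phase, we present $gK$ examples in each block of rank $g$. The tail of their feature $X_j^0$ encodes the bits $A_j^1,\dots,A_j^g$. Labels play no role.

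This makes $n_0=2gKR^g\le2^{3g^2k}\le n$ examples. Repeat each one $\lfloor n/n_0\rfloor$ times, and pad the start of the stream with copies of the origin to reach length $n$. At least a quarter of the examples belong to the final phase. They are exactly those with no zero digit.

*The rule.* The rule reads the route from a final-phase example in the root's sample, and stops if there is none. It then cuts away the unused values. In a box whose first $i-1$ digits are fixed and nonzero, with $i\le g$, it does the following.

1. It splits the features chosen by $A^i$ at all boundaries of their $i$th digit. This isolates the slabs of direction $A^i$.
2. In each slab, it looks in the sample for an example whose unchosen feature of the first pair has $i$th digit zero. If it finds one, it splits that feature at the example's value.
3. It splits the unchosen features at all remaining boundaries of their $i$th digit.

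Boxes with a fixed zero digit, or with all $g$ digits fixed, become leaves.

A slab contains only the copies of its own marker and the examples in its child block. Indeed, a marker of the same rank but another direction has a zero digit in a chosen feature. Counting the later phases shows that the marker makes up at least $1/(2gK)$ of the slab.

Since $w\ge2gK\ln(100g)$, the slab's sample misses the marker with probability at most $1/(100g)$. Otherwise, the threshold in step 2 reveals the secret. The root's sample misses the final phase with probability at most $(3/4)^w$.

Thus, with probability at least $0.24$, a uniform example and its true path identify a rank-$g$ block and the secrets of all $g$ slabs that contain it along the route. A path summary with error $1/10$ does so with probability at least $0.14$. Fix its coins and the priorities so that this remains true over the random stream. Suppose it uses $S$ bits.

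*Few secrets are remembered.* Let $M_i$ be the memory after phase $i$, and let
$$\mathcal H_i=(M_1,s_1,\dots,s_{i-1},M_i).$$
Call a rank-$i$ slab *known* if some value of its secret has probability at least $1/50$ given $\mathcal H_i$. The conditional entropy of such a secret is at most $1+49\beta/50\le\beta-1$.

The rank-$i$ secrets are independent of each other and of everything in $\mathcal H_i$ before $M_i$. Their mutual information with $\mathcal H_i$ is therefore at most $S$. By subadditivity of entropy, the expected number of known rank-$i$ slabs is at most $S$. Except with probability $1/50$, there are at most $50gS$ at every rank.

The output is determined by $(\mathcal H_g,s_g,\mathbf A)$. Given $\mathcal H_i$, the rest of this tuple is independent of the rank-$i$ secrets. So the probability of success with a block for which some required slab is not known is at most $1/50$.

*Few routes are served.* Two slabs in the same block with different directions contain the same child only if $s_i$ takes prescribed values in at least $k/4$ coordinates. The shift $s_i$ is independent of $\mathcal H_i$. For any pair of known slabs, this coincidence therefore has probability at most $\rho^{-k/4}=R^{-1/4}$. The probability that the above bounds on known slabs hold and some coincidence occurs is at most $g(50gS)^2R^{-1/4}$.

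Suppose those bounds hold and there is no coincidence. Each block of rank $i$ then lies in at most one known rank-$i$ slab. Hence a rank-$g$ block has at most one route along which all its slabs are known. At most $50gS$ blocks have such a route, since its last slab must be known. The actual route is independent of $(\mathcal H_g,s_g)$, so it is one of these with probability at most $50gS/K^g$.

Adding the four cases gives
$$0.14\le\frac1{50}+\frac1{50}+g(50gS)^2\,2^{-gk/4}+50gS\,2^{-gk/6}.$$
It follows that $S\ge2^{gk/8}/(1000g^2)=2^{\Omega(\sqrt{d\log n})}$. ∎

## 6 Conclusion

One pass over an arbitrarily ordered stream can evaluate a decision tree of any size, provided its splits are chosen top-down from per-node samples. For $O(\log n)$-bit features, polylogarithmic samples and constant error, the worst-case memory for returning the path of a random example is $2^{\Theta(\sqrt{\log n})}$ in every fixed dimension $d\ge2$. In dimension one it is at most $2^{O((\log\log n)^2)}$. These paths give the feature importances, residual entropy and held-out error of a tree whose splits all have nearly maximum information gain.

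The bounds are asymptotic, and we have not tested the summaries experimentally. It remains open whether polylogarithmic memory suffices for one feature, and whether the lower bound extends to the greedy rule itself or to estimates of its error.
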